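# The Flow-Cut Gap of Private Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a private line network only designated hub sites may relay traffic. We ask by what factor capacities that satisfy all cut inequalities may have to be increased before the demands can be routed fractionally. For the cut-set inequalities of Brockmüller, Günlük and Wolsey, the worst factor with $k$ demands and $h\ge 2$ hubs is exactly $\min\{k,2^{h-2}\}$. We then determine how far this can be improved by allowing an arbitrary edge set as a cut. Upper bounds and examples are given that agree up to absolute constants for every $k$, every $h$ and every bound on the ratio between demands. The factor is of order $\min\{\sqrt k,\ \sqrt{\log h}\,\log(2+k/\log h),\ \log h\}$ for equal demands, and of order $\min\{k,\log h\}$ for unrestricted demands. When all sites may relay traffic, it is known to be $O(\log k)$.

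## 1 Introduction

This paper concerns the strength of cut inequalities in a network where some nodes cannot forward traffic. Each demand is sent either directly or along a path whose interior nodes all belong to a given set of hubs. A cut inequality requires a set of edges to have enough capacity for the demands that must cross it. The *flow-cut gap* of a family of such inequalities is the worst factor by which capacities satisfying them fall short of supporting a fractional routing.

The routing rule comes from the study of corporate private line networks by Brockmüller, Günlük and Wolsey [5]. In their Section 4 they adapt the usual cut-set inequalities to it, by selecting some of the demands across a cut and counting only the edges that these demands may use. Cut inequalities carry global information about a design, and they are the basis of models in the capacity variables alone, see Barahona [3]. We determine how much the inequalities of [5] can miss, and how much of this a better choice of cuts can recover.

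For undirected networks in which every node can relay, the gap with $k$ demands is $\Theta(\log k)$, by Leighton and Rao [13], Linial, London and Rabinovich [14], and Aumann and Rabani [2]. Günlük [10] replaces $k$ by the size of a vertex cover of the demand graph. The sizes of the demands do not enter these bounds, see also Plotkin and Tardos [19]. Much larger gaps occur in directed networks [7], [21]. We know of no earlier tight bounds for undirected networks with the hub restriction.

The closest work is geometric. A site that cannot relay behaves like the set of hubs to which it is attached, so a cut has to separate pairs of sets. For $k$ pairs at a common distance, this is a question about partitioning a subset of $\ell_\infty^k$. A factor $\sqrt k$ appears for such partitions in work originating with Raz [20]: see Kindler, O'Donnell, Rao and Wigderson [11], Alon and Klartag [1], and Naor [16]. For subsets of $h$ points, the results of Naor and Ren [18] give $\sqrt{\log h}$ times a power of $\log k$. Here we need the exact dependence on $k$ and $h$, and we must treat many distances at once.

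The paper is arranged as follows. Section 2 defines the cut-set inequalities and the larger family of *blocking* inequalities, in which the cut is any edge set. In Section 3 we show that the gap of the first family is exactly $\min\{k,2^{h-2}\}$ for $h\ge2$ hubs. Section 4 studies the separation of pairs of hub sets, and charges the cuts at all distances to the entropy of one random walk. This gives an upper bound for blocking inequalities in Section 5. In Section 6 we construct instances attaining that bound up to a constant factor for all values of the parameters. These two sections contain the main result, which is displayed in (6) below.

## 2 A Formulation

An instance consists of a complete graph $(V,E)$, a nonempty hub set $H\subseteq V$, capacities $u\in R_+^E$, and a set $Q$ of demands. Demand $q$ has value $d_q>0$ and ends $i^q\ne j^q$, and no two demands have the same pair of ends. In [5], $u_e=x_e+my_e$, where $x_e$ counts single lines and $y_e$ counts batches of $m$ lines. We write $u(F)=\sum_{e\in F}u_e$ and $d(K)=\sum_{q\in K}d_q$.

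A path is *permitted* if its interior nodes are hubs. The edges on permitted paths between $i^q$ and $j^q$ form the set $E^q$, which consists of all edges with both ends in $H\cup\{i^q,j^q\}$. The *congestion* of the instance is the least $\lambda$ for which every demand can be split among its permitted paths so that the total flow on each edge $e$ is at most $\lambda u_e$.

### 2.1 Two Families of Inequalities

For $S\subseteq V$, let $\delta(S)$ and $Q(S)$ be the edges and the demands with exactly one end in $S$. The *cut-set inequalities* are

$$u\Big(\delta(S)\cap\bigcup_{q\in K}E^q\Big)\ \ge\ d(K)\qquad\text{for } S\subseteq V,\ K\subseteq Q(S).\tag{1}$$

These are inequalities (15) of [5], apart from a coefficient reduction that has no effect when the demands are multiples of $m$. Integrality and rounding are considered at the end of Section 6.

An edge set $F$ *blocks* $q$ if it meets every permitted path between $i^q$ and $j^q$. The *blocking inequalities* are

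$$u(F)\ \ge\ d(\{q: F\text{ blocks }q\})\qquad\text{for } F\subseteq E.\tag{2}$$

They imply (1). They also imply every other inequality that compares the capacity of an edge set with the total value of some demands that must use it.

### 2.2 The Gaps

Let $k\ge1$ and $h\ge2$ be integers, and let $R\ge1$. Consider the instances with at most $k$ demands, at most $h$ hubs, and $\max_q d_q\le R\min_q d_q$. Let $\gamma_{cs}(k,h,R)$ be the supremum of the congestion over those satisfying (1), and $\gamma_{bl}(k,h,R)$ the supremum over those satisfying (2). Under (1) each demand can be routed on its own, by the max-flow min-cut theorem. Hence

$$1\le\gamma_{bl}(k,h,R)\le\gamma_{cs}(k,h,R)\le k.\tag{3}$$

Given edge lengths $\ell$, let $\Delta_q$ be the length of a shortest permitted path for $q$. By linear programming duality and continuity, the congestion is at most $\gamma$ if and only if

$$\sum_{q\in Q}d_q\Delta_q\ \le\ \gamma\sum_{e\in E}u_e\ell_e\qquad\text{for all }\ell>0.\tag{4}$$

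Throughout, $\log$ has base 2, implied constants are absolute, and

$$r=\log h,\qquad s=\min\{k,r\},\qquad L=\log(2+k/r),\qquad \Lambda=L+\log R.\tag{5}$$

All four numbers are at least 1. Propositions 4 and 7 will show that

$$\gamma_{bl}(k,h,R)=\Theta(\Phi),\qquad\text{where }\ \Phi=\min\big\{s,\ \sqrt{sL\Lambda}\,\big\}.\tag{6}$$

Some special cases are listed in Table 1.

| Demand values | Range of $k$ | Order of $\gamma_{bl}$ |
|---|---|---|
| equal | $k\le\log h$ | $\sqrt k$ |
| equal | $\log h\le k\le 2^{\sqrt{\log h}}\log h$ | $\sqrt{\log h}\,\log(2+k/\log h)$ |
| equal | $k\ge 2^{\sqrt{\log h}}\log h$ | $\log h$ |
| unrestricted | all $k$ | $\min\{k,\log h\}$ |

Table 1: The Gap of the Blocking Inequalities

## 3 Cut-set Inequalities

**Proposition 1** *For all $k\ge1$, $h\ge2$ and $R\ge1$, $\ \gamma_{cs}(k,h,R)=\min\{k,2^{h-2}\}$.*

**Proof.** For the lower bound, let $H=\{1,\dots,h\}$ and $p=\min\{k,2^{h-2}\}$. Choose distinct sets $A_1,\dots,A_p\subset H$ that contain hub 1 but not hub 2. For each $q$, create a unit demand between two new non-hub nodes. Join $i^q$ to every hub in $A_q$, and $j^q$ to every hub in $H\setminus A_q$, by edges of capacity $p$. The edge $\{1,2\}$ has capacity 1, and all other edges have capacity 0. All traffic must use $\{1,2\}$, so the congestion is $p$.

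Consider (1) with $K\neq\emptyset$. It holds if the left side includes one of the edges joining $i^q$ to $A_q$ or $j^q$ to $H\setminus A_q$. Otherwise, for every $q\in K$, the set $S$ divides the hubs into $A_q$ and $H\setminus A_q$. Then $|K|=1$ and the left side includes $\{1,2\}$. So (1) always holds.

For the upper bound, by (3) it suffices to prove (4) with $\gamma=2^{h-2}$. An edge between two non-hubs can serve only the demand between its ends. Send as much of that demand as possible directly, reduce the demand accordingly, and set the capacity of the edge to zero. The remaining demands still satisfy (1). We may therefore assume that all such edges have capacity zero.

Fix $\ell$. For a node $i$ and a hub $a$, write the length of a shortest permitted path from $i$ to $a$ as $\beta_i+g_i(a)$, where $\min_a g_i(a)=0$. Choose a hub $a(i)$ with $g_i(a(i))=0$. If $i$ is a hub, then $\beta_i=0$ and $a(i)=i$. For a demand $q$ with ends $i,j$, put $\Delta'_q=\min_a\,(g_i(a)+g_j(a))$. Then $\Delta_q\le\beta_i+\beta_j+\Delta_q'$.

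We add up two kinds of inequalities (1). First, for each non-hub $i$, take $S=\{i\}$ and $K=Q(S)$ with multiplier $\beta_i$. Second, for each unordered partition $\{A,B\}$ of $H$ into nonempty sets, and each $\theta$ with $0<\theta<\min_{a\in A,b\in B}\ell_{ab}$, put

$$S=A\cup\{i\notin H:\min_{b\in B}g_i(b)>\theta\},\qquad S'=B\cup\{i\notin H:\min_{a\in A}g_i(a)>\theta\}.$$

These sets are disjoint. Let $K$ consist of the demands with one end in each, and integrate the inequality for $(S,K)$ over $\theta$.

At most $2^{h-2}$ partitions separate two given hubs. Thus a hub edge $ab$ receives a total coefficient of at most $2^{h-2}\ell_{ab}$. An edge $ib$ with $i\notin H$ and $b\in H$ occurs in an inequality of the second kind only if the partition separates $a(i)$ from $b$ and $\theta<g_i(b)$. Its total coefficient is at most $\beta_i+2^{h-2}g_i(b)\le2^{h-2}\ell_{ib}$.

Now consider a demand $q$ with ends $i,j$. Let $0=t_0<\dots<t_n$ be the values of $g_i$. For $1\le\nu\le n$, take $A=\{a:g_i(a)\le t_{\nu-1}\}$ and $B=H\setminus A$. Edges between $A$ and $B$ have length at least $t_\nu-t_{\nu-1}$. Also $g_i\ge t_\nu$ on $B$, and $g_j\ge\Delta'_q-t_{\nu-1}$ on $A$. Hence $i\in S$ and $j\in S'$ whenever

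$$0<\theta<\min\{t_\nu,\Delta_q'\}-t_{\nu-1}.$$

This includes the case of hub ends, since $g_a(a)=0$ for every hub $a$. As $t_n\ge g_i(a(j))\ge\Delta_q'$, the lengths of these intervals sum to $\Delta'_q$. So $d_q$ receives a total coefficient of at least $\beta_i+\beta_j+\Delta'_q\ge\Delta_q$, and (4) follows. ∎

Thus the cut-set inequalities characterize fractional routability when there are at most two hubs. With ten hubs and at most 256 demands, their worst-case guarantee is the same as that of checking each demand separately.

## 4 The Hub Submodel

In this section we work in a graph with capacities $u$ and with $p$ pairs of vertex sets $(A_q,B_q)$. An edge set *separates* a pair if it meets every path from $A_q$ to $B_q$.

### 4.1 Cuts from Random Labels

Suppose that each vertex $x$ has a probability distribution $P_x$ on a finite set of labels. Suppose also that $P_x$ and $P_y$ have disjoint supports whenever $x\in A_q$ and $y\in B_q$ for some $q$. Then all pairs can be separated by an edge set of capacity at most

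$$\sum_{xy}u_{xy}\|P_x-P_y\|_1,\tag{7}$$

where the sum is over the edges.

This is the rounding of Kleinberg and Tardos [12]. Draw an independent sequence of pairs $(c,\xi)$, with $c$ a uniform label and $\xi$ uniform in $[0,1]$. Give $x$ the first label $c$ for which $\xi<P_x(c)$. Two vertices get different labels with probability at most $\|P_x-P_y\|_1/\sum_c\max\{P_x(c),P_y(c)\}$, and the denominator is at least 1. The edges whose ends have different labels separate all pairs, which proves (7).

For $\theta\in[0,1]^p$, let $\mathcal B_\theta$ be the product distribution on $\{0,1\}^p$ in which bit $q$ equals 1 with probability $\sin^2(\pi\theta_q/2)$. The Cauchy–Schwarz inequality gives $\|P-P'\|_1^2\le4\big(1-(\sum_c\sqrt{P(c)P'(c)})^2\big)$ for any two distributions. Therefore

$$\|\mathcal B_\theta-\mathcal B_{\theta'}\|_1^2\le4\Big(1-\prod_q\cos^2\frac{\pi(\theta_q-\theta_q')}2\Big)\le\pi^2\|\theta-\theta'\|_2^2.\tag{8}$$

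The next bound is the argument of [20], [11], adapted to pairs of sets.

**Proposition 2** *If every pair is at distance at least $\Delta>0$ under edge lengths $\ell$, then all pairs can be separated by an edge set of capacity at most $\frac{\pi\sqrt p}{\Delta}\sum_eu_e\ell_e$.*

**Proof.** Put $\theta_q(x)=\min\{1,\mathrm{dist}(x,A_q)/\Delta\}$ and $P_x=\mathcal B_{\theta(x)}$. Bit $q$ is always 0 on $A_q$ and always 1 on $B_q$. Since $\|\theta(x)-\theta(y)\|_2\le\sqrt p\,\ell_{xy}/\Delta$, the claim follows from (7) and (8). ∎

### 4.2 Cuts from a Random Walk

When $p$ is large, we add to the label of $x$ the endpoint of a random walk started at $x$. Given this endpoint, most of the $p$ bits can be made locally constant. We use two known devices: entropy growth to compare walks from adjacent vertices, as in [4], and Gaussian displacement bounds for reversible walks, as in [8], [17].

**Proposition 3** *Consider a graph with $n$ vertices, unit edge lengths and total capacity $U$. There is a nondecreasing differentiable function $\eta:(0,\infty)\to[0,\ln n]$, depending only on the graph and its capacities, with the following property. Let $L\ge1$, $\Delta\ge8L$ and $0<\tau\le\Delta^2/(64L)$. Then any $p$ pairs, each at distance at least $\Delta$, can be separated by an edge set of capacity at most*

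$$U\Big(\sqrt{2\eta'(\tau)}+\frac{8\pi}{\Delta}\sqrt{2pe^{-L}}\Big).$$

**Proof.** We may assume that $U>0$. Edges of capacity zero can be removed at no cost, and isolated vertices can then be ignored. Let $\deg(x)=\sum_yu_{xy}$. Let $X_\tau$ be the continuous-time walk that jumps from $x$ to $y$ at rate $u_{xy}/\deg(x)$, started from its stationary distribution $\deg(x)/2U$. Let $w_x$ be the distribution of $X_\tau$ given $X_0=x$, and define

$$\eta(\tau)=-\sum_x\frac{\deg(x)}{2U}\sum_aw_x(a)\ln w_x(a).$$

Here $a$ ranges over the component of $x$, on which $w_x$ is positive. Clearly $0\le\eta\le\ln n$. The backward equation of the walk is $\frac{d}{d\tau}w_x=\sum_y\frac{u_{xy}}{\deg(x)}(w_y-w_x)$. Together with Pinsker's inequality it gives

$$\eta'(\tau)=\frac1{2U}\sum_{xy}u_{xy}\sum_a\big(w_x(a)-w_y(a)\big)\ln\frac{w_x(a)}{w_y(a)}\ \ge\ \frac1{2U}\sum_{xy}u_{xy}\|w_x-w_y\|_1^2.$$

So $\eta$ is nondecreasing, and by Cauchy–Schwarz

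$$\sum_{xy}u_{xy}\|w_x-w_y\|_1\le U\sqrt{2\eta'(\tau)}.\tag{9}$$

Next let $\varphi$ be a function that changes by at most 1 along each edge, and put $\beta=8L/\Delta\le1$. Let $\mathcal G$ be the generator of the walk, and let $\mathcal T=e^{-\beta\varphi}\mathcal Ge^{\beta\varphi}$. In the inner product given by the stationary distribution,

$$\langle f,\mathcal Tf\rangle=\frac1{2U}\sum_{xy}2u_{xy}\cosh\big(\beta(\varphi(x)-\varphi(y))\big)f(x)f(y)-\|f\|^2\le(\cosh\beta-1)\|f\|^2\le\beta^2\|f\|^2.$$

It follows that $\mathbf E\,e^{\beta(\varphi(X_\tau)-\varphi(X_0))}=\langle1,e^{\tau\mathcal T}1\rangle\le e^{\beta^2\tau}\le e^L$. Markov's inequality, applied for $\varphi$ and for $-\varphi$, yields

$$\Pr\big[\,|\varphi(X_\tau)-\varphi(X_0)|>\Delta/4\,\big]\le2e^{-L}.\tag{10}$$

Now put $\varphi_q(x)=\min\{\Delta,\mathrm{dist}(x,A_q)\}$. Let $\kappa(x,a)$ be the number of indices $q$ with $|\varphi_q(x)-\varphi_q(a)|>\Delta/4$. By (10), $\mathbf E\,\kappa(X_0,X_\tau)\le2pe^{-L}$. Define

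$$\theta_q(x,a)=\begin{cases}\min\{1,\ 4\varphi_q(x)/\Delta\}&\text{if }\varphi_q(a)\ge\Delta/2,\\ \max\{0,\ 4\varphi_q(x)/\Delta-3\}&\text{otherwise.}\end{cases}$$

For each $a$, this function is 0 on $A_q$ and 1 on $B_q$, and it changes by at most $4/\Delta$ along an edge. It is constant on the set of $x$ with $|\varphi_q(x)-\varphi_q(a)|\le\Delta/4$. Hence, for each edge $xy$,

$$\|\theta(x,a)-\theta(y,a)\|_2\le\frac4\Delta\big(\sqrt{\kappa(x,a)}+\sqrt{\kappa(y,a)}\big).$$

Use labels $(a,\sigma)$ with $\sigma\in\{0,1\}^p$, and set $P_x(a,\sigma)=w_x(a)\,\mathcal B_{\theta(x,a)}(\sigma)$. The supports are disjoint as required for (7). By (8),

$$\|P_x-P_y\|_1\le\|w_x-w_y\|_1+\frac{4\pi}\Delta\sum_a\min\{w_x(a),w_y(a)\}\big(\sqrt{\kappa(x,a)}+\sqrt{\kappa(y,a)}\big).$$

Multiply by $u_{xy}$ and sum over the edges. The first terms are bounded by (9). The second terms contribute at most $\frac{4\pi}\Delta\cdot2U\cdot\mathbf E\sqrt{\kappa(X_0,X_\tau)}\le\frac{8\pi U}{\Delta}\sqrt{2pe^{-L}}$. ∎

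## 5 Blocking Inequalities

Besides Section 4, we use the theorem of Fakcharoenphol, Rao and Talwar [9]. For every metric $\rho$ on at most $h$ points, there is a random ultrametric $\rho'\ge\rho$ with $\mathbf E\,\rho'(x,y)=O(\log h)\,\rho(x,y)$ for all $x,y$.

**Proposition 4** *For all $k\ge1$, $h\ge2$ and $R\ge1$, $\ \gamma_{bl}(k,h,R)=O(\Phi)$.*

**Proof.** Take an instance satisfying (2) and lengths $\ell>0$. Put $W=\sum_eu_e\ell_e$ and $Z=\sum_qd_q\Delta_q$. By (4), we must show that $Z=O(\Phi W)$.

Scale $u$ and $d$ together so that $\min_qd_q=1$, and scale $\ell$ so that $Z=2d(Q)$. The demands with $\Delta_q<1$ then contribute at most $Z/2$. For $\nu\ge0$, let $Q_\nu=\{q:2^\nu\le\Delta_q<2^{\nu+1}\}$ and $k_\nu=|Q_\nu|$. Note that $k_\nu\le Z/2^\nu\le2kR/2^\nu$.

Let $F_\nu=\{e:\ell_e\ge2^{\nu-2}\}$. For $q\in Q_\nu$, put $A_q=\{i^q\}$ if $i^q$ is a hub. Otherwise let $A_q$ be the set of hubs joined to $i^q$ by an edge outside $F_\nu$. Define $B_q$ from $j^q$ in the same way. In the shortest path metric $\rho$ of the complete graph on $H$, these two sets are at distance at least $2^{\nu-1}$.

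The direct edge of $q$ lies in $F_\nu$. So every permitted path for $q$ that avoids $F_\nu$ contains a path of hubs from $A_q$ to $B_q$. Let $b_\nu$ be the least capacity of an edge set that separates, in the graph on $H$, all pairs with $q\in Q_\nu$. Then (2) gives $d(Q_\nu)\le u(F_\nu)+b_\nu$. Since $\sum_\nu2^\nu u(F_\nu)\le8W$,

$$Z\le4\sum_{\nu\ge0}2^\nu d(Q_\nu)\le32W+4\sum_{\nu\ge0}2^\nu b_\nu.\tag{11}$$

For any ultrametric $\rho'\ge\rho$, the hub edges $xy$ with $\rho'(x,y)\ge2^{\nu-1}$ separate all pairs of $Q_\nu$. Hence $\sum_\nu2^\nu b_\nu\le4\sum_{xy}u_{xy}\rho'(x,y)$, and [9] gives $Z=O(rW)$. Together with (3), this proves $Z=O(sW)$.

It remains to prove $Z=O(\sqrt{sL\Lambda}\,W)$. We may assume that $\Lambda\le r$, since otherwise $\sqrt{sL\Lambda}\ge s$. Put $J=\lceil\log(2kR/s)\rceil$, so that $1\le J\le3\Lambda$.

Proposition 2 gives $2^\nu b_\nu\le2\pi\sqrt{k_\nu}\,W$. As $k_\nu\le s2^{J-\nu}$, the terms of (11) with $\nu\ge J$ sum to $O(\sqrt s\,W)$. If $k\le r$, the terms with $\nu<J$ sum to $O(\sqrt{Jk}\,W)=O(\sqrt{s\Lambda}\,W)$ by Cauchy–Schwarz, and we are done.

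Suppose then that $k>r$, so $s=r$. Put $M=32h$. Replace each hub edge $e$ by a path of $\lfloor M\min\{\ell_e,2^J\}\rfloor$ unit edges, each of capacity $u_e$. Contract $e$ if this number is zero, discard loops, and merge parallel edges by adding their capacities. The new graph has total capacity $U\le MW$. It has $n\le32h^32^J$ vertices, so $\ln n=O(r)$. A separating set in the new graph gives one of no greater capacity in the graph on $H$.

Rounding loses fewer than $h$ unit edges along any simple path of hubs. For $\nu<J$, the pairs of $Q_\nu$ are therefore at distance at least

$$M2^{\nu-1}-h\ \ge\ D_\nu:=M2^{\nu-2},$$

and $D_\nu\ge8h\ge8L$.

Let $\eta$ be the function of Proposition 3 for this graph. The intervals $\big(D_\nu^2/(256L),\,D_\nu^2/(64L)\big)$ are disjoint. So the increments $\eta_\nu$ of $\eta$ over them satisfy $\sum_\nu\eta_\nu=O(r)$. By the mean value theorem, interval $\nu$ contains a time $\tau$ with $\eta'(\tau)=O(L\eta_\nu/D_\nu^2)$. Applying Proposition 3 at that time, and using $e^{-L}\le r/k$, we get

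$$2^\nu b_\nu=O(W)\Big(\sqrt{L\eta_\nu}+\sqrt{k_\nu r/k}\Big).$$

By Cauchy–Schwarz, the sum over $\nu<J$ is $O(W)(\sqrt{JLr}+\sqrt{Jr})=O(\sqrt{sL\Lambda}\,W)$. ∎

## 6 Worst-Case Instances

Each instance below is built from a capacitated graph on the hubs, together with pairs $(A_q,B_q)$ that have values $d_q$. For each pair we add two non-hub nodes $i^q$ and $j^q$. We join them to all of $A_q$ and all of $B_q$ respectively, by edges of capacity $d(Q)$. All remaining edges have capacity zero.

The resulting instance satisfies (2) provided that every edge set of the hub graph has capacity at least the total value of the pairs it separates. If the hub graph has total capacity $U$, the congestion is at least

$$\frac1U\sum_qd_q\,\mathrm{dist}(A_q,B_q),\tag{12}$$

where distance counts edges of the hub graph.

**Example.** For an integer $M\ge2$, take a path on the hubs $0,1,\dots,M^{k-1}$ with unit capacities. For $q=1,\dots,k$, let $A_q$ and $B_q$ be the even and the odd multiples of $M^{q-1}$, and let $d_q=(1-1/M)M^{k-q}$. Separating pair $q$ takes $M^{k-q}$ edges, which exceeds $d_q+\dots+d_k$. So (2) holds, while (12) gives congestion at least $(1-1/M)k$. Thus the bound $k$ in (3) is best possible even for blocking inequalities when $h$ and $R$ are unrestricted. ∎

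In this example each scale of distance contributes a constant to the gap. We now make a single scale contribute as much as possible, and then combine several scales.

### 6.1 A Single Scale

The $n$-cube has vertex set $\{-1,1\}^n$, and its edges join points that differ in one coordinate. Our pairs are opposite halfspaces. The argument is related in spirit to the anticoncentration bounds for large sets in [6]. The exponent $3/2$ below matters, because an exponent greater than 1 is what allows the scales to be added.

**Proposition 5** *There are a constant $c>0$ and a positive integer $C$ with the following property. Whenever $1\le t\le c\sqrt n$, the $n$-cube contains $p$ pairs of nonempty sets, for some $1\le p\le ne^{Ct^2}$, such that*

*(i) each pair is at distance at least $t\sqrt n$, and*

*(ii) any set consisting of a fraction $\alpha$ of the edges separates at most $C\alpha^{3/2}p$ pairs.*

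**Proof.** Let $Y$ be uniform on the cube. For $c\le1/8$, the standard lower bound on binomial tails gives an absolute constant $C_0$ such that

$$\Pr[\langle g,Y\rangle\ge2t\sqrt n\,]\ \ge\ \mu:=e^{-C_0t^2}\qquad\text{for all }g\in\{-1,1\}^n.\tag{13}$$

Let $p=\lceil48n\mu^{-3}\rceil$, which is at most $ne^{Ct^2}$ for large $C$. Fix an absolute constant $v_0\in(0,1)$ so small that

$$2e\,\mu^{-3}v^{-3/2}e^{-t^2/(8v)}\le e^{-1/(16v)}\qquad\text{for all }t\ge1,\ 0<v\le v_0.$$

We claim that there are $g_1,\dots,g_p\in\{-1,1\}^n$ such that, for every $z\in\{0,\pm1\}^n$ with $vn\le v_0n$ nonzero entries,

$$\big|\{q:|\langle g_q,z\rangle|\ge t\sqrt n/2\}\big|\ \le\ p\mu^3v^{3/2}.\tag{14}$$

Choose the $g_q$ independently and uniformly, and fix $z\ne0$. By Hoeffding's inequality, the count $N$ in (14) has mean at most $2pe^{-t^2/(8v)}$. Apply the Chernoff bound $\Pr[N\ge a]\le(e\,\mathbf EN/a)^a$ with $a=p\mu^3v^{3/2}$. It shows that (14) fails for $z$ with probability at most $e^{-a/(16v)}\le e^{-3n\sqrt v}$. There are at most $(2e/v)^{vn}\le e^{2n\sqrt v}$ vectors with $vn$ nonzero entries. Since $n\sqrt v\ge vn$, the total failure probability is at most $\sum_{i\ge1}e^{-i}<1$. This proves the claim.

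Put $A_q=\{x:\langle g_q,x\rangle\ge t\sqrt n\}$ and $B_q=-A_q$. Changing one coordinate changes the inner product by 2, so (i) holds.

For (ii), delete a fraction $\alpha$ of the edges, and let $K$ be the set of separated pairs. We may assume that $K\ne\emptyset$. Taking $C\ge v_0^{-3/2}$, we may also assume that $\alpha\le v_0$. Write $x^{(i)}$ for $x$ with coordinate $i$ reversed. By averaging, the remaining graph has a component $S$ such that $\sum_i\Pr[X^{(i)}\notin S]\le\alpha n$ for $X$ uniform on $S$.

Following Marton [15], generate $X$ and $Y$ one coordinate at a time. At step $i$, couple the conditional distribution of $X_i$ optimally with a uniform sign $Y_i$. By Jensen's inequality,

$$\Pr[X_i\ne Y_i]=\tfrac12\mathbf E\big|\mathbf E[X_i\mid X_1,\dots,X_{i-1}]\big|\le\tfrac12\mathbf E\big|\mathbf E[X_i\mid X_j,\ j\ne i]\big|=\tfrac12\Pr[X^{(i)}\notin S].$$

Thus $\xi=\mathrm{dist}(Y,S)/n$ has mean at most $\alpha/2$, where distance is measured in the full cube. One coordinate of $Y$ affects $\xi$ by at most $1/n$. The Efron–Stein and bounded differences inequalities therefore give

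$$\mathbf E\,\xi^2\le\frac{\alpha^2}4+\frac1{4n},\qquad\Pr[\xi>v_0]\le e^{-nv_0^2/2}\le\mu^3n^{-3/4}.\tag{15}$$

The last step holds when $c$ is small enough, because $t^2\le c^2n$ and $n\ge c^{-2}$.

Let $Y'$ be a point of $S$ nearest to $Y$. The vector $z=(Y-Y')/2$ has $\xi n$ nonzero entries. For $q\in K$, the component $S$ misses $A_q$ or $B_q$. By (13), applied to $g_q$ or to $-g_q$,

$$\Pr\big[\,|\langle g_q,z\rangle|\ge t\sqrt n/2\,\big]\ge\mu.\tag{16}$$

On this event $\xi\ge1/(2\sqrt n)$. Comparing with $\mathbf E\,\xi\le\alpha/2$ gives $1/\sqrt n\le\alpha/\mu$. So by (15),

$$\mathbf E\,\xi^{3/2}\le(\alpha/\mu)^{3/2},\qquad\Pr[\xi>v_0]\le\mu^3(\alpha/\mu)^{3/2}.$$

Summing (16) over $K$ and using (14),

$$\mu|K|\le p\mu^3\,\mathbf E\,\xi^{3/2}+p\Pr[\xi>v_0]\le2p\,\mu^{3/2}\alpha^{3/2}.$$

Hence $|K|\le2\alpha^{3/2}p$. ∎

### 6.2 Combining Scales

We now run walks on $J$ cubes at geometrically decreasing speeds. A common clock keeps the number of hubs small.

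**Proposition 6** *Let $n,t,p$ be as in Proposition 5, let $J\ge1$ be an integer, and let $R\ge1$. There is an instance with rational data that satisfies (2) and has congestion at least $Jt\sqrt n/(2+4C)$. It has at most $2^{2nJ}$ hubs, at most $pJ\max\{1,2^J/R\}$ demands, and demand ratio at most $R$.*

**Proof.** Put $T=2^{J-1}$. For $\nu=0,\dots,J-1$, divide $[0,T]$ into $w_\nu=T/2^\nu$ *periods* of length $2^\nu$. Let $Y^\nu(\tau)\in[-1,1]^n$ start at a uniform vertex of the cube. In each period it moves at constant speed along a uniformly chosen incident edge. The $J$ motions are independent.

The hubs are all possible values of

$$\big(\tau,Y^0(\tau),\dots,Y^{J-1}(\tau)\big),\qquad\tau=0,1,\dots,T.$$

For fixed $\tau$, each $Y^\nu(\tau)$ has at most $n2^n$ possible values. So there are at most $2^J(n2^n)^J\le2^{2nJ}$ hubs. The motions trace a random path $\Gamma$ of $T$ edges through the hubs. The hub graph consists of the edges that can occur in $\Gamma$, with $u_e=\Pr[e\in\Gamma]$. Its total capacity is $T$.

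For each level $\nu$ and each pair $(A_q,B_q)$ of Proposition 5, let $A_{\nu q}$ and $B_{\nu q}$ be the sets of hubs whose entry $Y^\nu$ lies in $A_q$ and in $B_q$ respectively. Give this pair the value $w_\nu/((2+4C)p)$.

Along an edge of the hub graph, $Y^\nu$ moves by $2^{1-\nu}$ in the $\ell_1$ norm. The sets $A_q$ and $B_q$ are at $\ell_1$ distance at least $2t\sqrt n$. Thus $\mathrm{dist}(A_{\nu q},B_{\nu q})\ge2^\nu t\sqrt n$, and (12) gives the stated congestion.

To verify (2), let $F$ be an edge set of the hub graph, and put $b=u(F)=\mathbf E|F\cap\Gamma|$. Suppose that $F$ separates a fraction $\sigma_\nu$ of the pairs at level $\nu$.

Fix a period of level $\nu$. Condition on all the other motions, and on the side of the bipartition of the cube in which $Y^\nu$ starts the period. The part of $\Gamma$ in this period is then determined by the cube edge that $Y^\nu$ traverses, and this edge is uniformly distributed. Each cube vertex corresponds to one hub, at the start or the end of the period according to its side. Each cube edge corresponds to a path between the hubs of its two ends.

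It follows that the cube edges whose paths meet $F$ separate $(A_q,B_q)$ whenever $F$ separates $(A_{\nu q},B_{\nu q})$. By Proposition 5(ii), $\Gamma$ meets $F$ during the period with probability at least $(\sigma_\nu/C)^{2/3}$. Summing over the periods gives $b\ge w_\nu(\sigma_\nu/C)^{2/3}$. Since the $w_\nu$ are distinct powers of 2,

$$\sum_\nu w_\nu\sigma_\nu\ \le\sum_{\nu:\,w_\nu\le b}w_\nu+Cb^{3/2}\sum_{\nu:\,w_\nu>b}w_\nu^{-1/2}\ \le\ (2+4C)\,b.$$

So the separated pairs have total value at most $b$, as required.

Finally let $R_0$ be the largest power of 2 not exceeding $R$. Replace each pair at a level with $w_\nu>R_0$ by $w_\nu/R_0$ copies that share its value equally. This changes neither of the estimates above. The demand ratio becomes at most $R_0$, and each pair gives at most $\max\{1,2^J/R\}$ demands. ∎

### 6.3 The Lower Bound

**Proposition 7** *For all $k\ge1$, $h\ge2$ and $R\ge1$, $\ \gamma_{bl}(k,h,R)=\Omega(\Phi)$.*

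**Proof.** Let $\epsilon>0$ be a sufficiently small absolute constant. If $s<1/\epsilon$, the claim follows from (3). Otherwise put $L_0=\min\{L,s\}$ and

$$J=\big\lceil\epsilon\min\{\Lambda,s/L_0\}\big\rceil,\qquad t^2=1+\epsilon L_0,\qquad n=\lfloor\sqrt\epsilon\,s/J\rfloor.$$

We have $Jt^2\le(1+\epsilon s/L_0)(1+\epsilon L_0)\le4\epsilon s$. Hence $\sqrt\epsilon\,s/J\ge t^2/(4\sqrt\epsilon)$. For small $\epsilon$ this gives $t\le c\sqrt n$ and $\sqrt\epsilon\,s/2\le nJ\le\sqrt\epsilon\,s$.

The instance of Proposition 6 has at most $2^{2\sqrt\epsilon s}\le h$ hubs. Since $2^J/R\le2^{1+\epsilon L}$, its number of demands is at most

$$\sqrt\epsilon\,s\cdot e^{C(1+\epsilon L)}\cdot2^{1+\epsilon L}\ \le\ 2e^C\sqrt\epsilon\,s2^L\ \le\ 6e^C\sqrt\epsilon\,k\ \le\ k.$$

Here we used $s2^L=s(2+k/r)\le3k$. Its congestion is $\Omega(Jt\sqrt n)$, and

$$(Jt\sqrt n)^2=J\cdot t^2\cdot nJ\ \ge\ \tfrac12\epsilon^{5/2}\,s\min\{L_0\Lambda,s\}=\tfrac12\epsilon^{5/2}\,\Phi^2.$$

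∎

This completes the proof of (6). The lower bounds persist when capacity is bought in integer amounts.

**Corollary.** Take an instance constructed in Proposition 1 or Proposition 6, and let $\gamma$ be any number smaller than its congestion. Its demands can be rescaled, and tariffs chosen in the model of [5], so that the following holds. There is an integer vector $(x,y)$ satisfying (1) or (2) respectively, such that every feasible design costs at least $\gamma$ times as much as $(x,y)$. This vector also satisfies every rounding inequality derived from that family, including (14) and (16) of [5].

**Proof.** Scale $u$ and $d$ together to integers. Use the demands $md_q$, and put $x=0$ and $y=u$. This integer vector satisfies the family, and hence every inequality valid for its integer solutions. By (4) there are lengths $\ell>0$ with $\sum_qd_q\Delta_q\ge\gamma\sum_eu_e\ell_e$. On edge $e$, charge $\ell_e$ per batch and $\ell_e/m$ per single line. Then $(x,y)$ costs $\sum_eu_e\ell_e$, while every feasible design costs at least $\sum_qd_q\Delta_q$. ∎

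## 7 Conclusion

The cut-set inequalities of [5] have gap exactly $\min\{k,2^{h-2}\}$ for $h\ge2$. Allowing arbitrary edge sets lowers the worst case in terms of the hubs to $\Theta(\log h)$. In terms of the number of demands alone, it lowers $k$ to $\Theta(\sqrt k)$ when the demands are equal, and gains nothing when they are unrestricted. Formula (6) covers all intermediate cases, and no other choice of cuts improves its order.

These results measure cuts as a description of the feasible capacities. They do not bound the integrality gap of the flow formulation in [5], whose flow constraints already imply (1) and (2). The lower bounds also hold for single-path routing, but the upper bounds are for fractional routing only.

Our instances attach each site to many hubs, and the tariffs in the Corollary need not come from geographical distances. The size of the gaps when each site has only a few access lines, or when tariffs are geographical, is left open.
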